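# Optimal Classification Rates for High-Dimensional Sparse Neural Networks of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

**Abstract:** A neural network with a sparse group lasso penalty on its input weights is a standard classifier when the number of predictors $p$ exceeds the sample size $n$. Its fast convergence has been established only under local convexity and identifiability assumptions. The resulting bounds grow polynomially with the width, and the assumptions fail once the network has a spare node. We prove an oracle inequality for the same estimator, with tanh activation, that needs neither assumption and does not depend on the fitted width. If the logit is a network with boundedly many distinct nodes and decaying weights on $s$ nondegenerate, possibly dependent predictors, the excess classification risk is of order $\sqrt{s\log p/n}$. This is the minimax rate. Without nondegeneracy, the exact worst-case rate of the estimator is $(\log p/n)^{1/4}$. For general activations and bounded predictors, universal consistency holds whenever $\log p=o(n)$, and no classifier can extend this range.

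**Keywords:** Bayes risk; sparse group lasso; overparameterized neural network; oracle inequality; minimax rate

## 1. Introduction

Gene expression and imaging studies record many dependent predictors on few subjects. A network with one hidden layer can represent interactions among these predictors, and the sparse group lasso [18] can discard those that are not needed. The number of hidden nodes that the problem requires is unknown, so one usually fits a network that is wider than necessary. A theory of the method should allow for this.

Yang and Maiti [22] gave conditions for the risk of this classifier to converge to the Bayes risk. They assume exact sparsity, a lower bound on the conditional variance, local convexity of the population loss, and identifiability. Their growth conditions contain the factor $m^{9/2}s^{5/2}$, where $m$ is the fitted width and $s$ is the number of relevant predictors. Their proof builds on Feng and Simon [10], who bounded the excess loss by $s^{5/2}\log p/n$ times a polynomial in $m$, up to logarithms, and asked for smaller exponents. In both papers the convexity and identifiability constants may depend on $m$ and $s$ in an unspecified way.

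Other guarantees avoid these assumptions at a price. Norm-based bounds [2,3,12,19,21] depend only logarithmically on $p$, but they give the slow rate $n^{-1/2}$ for the loss, and hence $n^{-1/4}$ for classification. Dinh and Ho [7] handle unidentifiable networks through the Łojasiewicz inequality, for a fixed dimension and architecture and with an unspecified exponent. Li, Wang and Ding [15] recover a sparse ReLU network of known width from Gaussian inputs, up to an error of the order of the noise level. Akiyama and Suzuki [1] and Zhou and Ge [24] allow extra nodes, for rotation invariant inputs and outside the regime $p\gg n$. Fan and Gu [8] obtain nearly optimal regression rates with a different estimator, which uses a clipped penalty and a network of controlled size.

In this paper we show that the estimator of [22] attains the minimax rate at every sufficient width. We prove a compatibility inequality for the network from explicit conditions on the predictors and on one reference network. Under these conditions, the exponent of $s$ in the excess loss falls from $5/2$ to $1$ and the fitted width disappears from the bound. The result also permits misspecification and weak sparsity. To our knowledge, it is the first minimax optimal fast rate for this estimator, and the first fast rate for it that allows redundant nodes.

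Section 2 defines the estimator. Section 3 gives the assumptions and the results, and Section 4 illustrates them. Section 5 discusses their limits. The proofs are in Appendix A.

## 2. The Binary Classification Problem

We observe $n\ge3$ independent copies of $(X,Y)\in[-1,1]^p\times\{0,1\}$. Let $P$ be their law, $P_n$ the empirical measure, and $f(x)=P(Y=1\mid X=x)$. The risk of a classifier $\tilde C$ is $R(\tilde C)=P(\tilde C(X)\ne Y)$. It is minimized by $C^*=\mathbb 1\{f\ge1/2\}$. We write $\|g\|_\infty$ for the supremum norm on the cube and $\|g\|_P$ for the $L_2(P)$ norm.

A network of width $m$ has parameter $\phi=(\theta,t,\beta,b)$ and output
$$
\eta_\phi(x)=b+\sum_{k=1}^m\beta_k\psi(\xi_k(x)),\qquad \xi_k(x)=t_k+\theta_k^Tx .
$$
The matrix $\theta\in\mathbb R^{p\times m}$ has columns $\theta_k$, rows $\theta_{(j)}$ and entrywise norm $\|\theta\|_1$. We call $\psi$ *admissible with constant* $L\ge1$ if it is absolutely continuous, $\psi(0)=0$, and $|\psi'(-\infty)|+\mathrm{TV}(\psi')\le L$, where TV is total variation. ReLU has $L=1$ and tanh has $L=2$.

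For $\alpha\in[0,1]$ and $K\ge1$, put
$$
\Omega(\theta)=\alpha\sum_{j=1}^p\|\theta_{(j)}\|_2+(1-\alpha)\|\theta\|_1,\qquad
\Theta=\{\phi:\|\beta\|_2^2+\|t\|_2^2+b^2\le K\}.
$$
With the logistic loss $\ell_\eta(x,y)=\log(1+e^{\eta(x)})-y\eta(x)$ and $\lambda>0$, the estimator of [22] is
$$
\hat\phi\in\arg\min_{\phi\in\Theta}\ \{P_n\ell_{\eta_\phi}+\lambda\Omega(\theta)\},\qquad \hat\eta=\eta_{\hat\phi},\qquad \hat C=\mathbb 1\{\hat\eta\ge0\}. \tag{1}
$$

Let $\sigma$ be the logistic function and kl the Kullback–Leibler divergence between Bernoulli laws. The excess loss is
$$
\mathcal E(\eta)=E\,\mathrm{kl}\big(f(X),\sigma(\eta(X))\big)=P\ell_\eta-H(Y\mid X),
$$
where $H$ is conditional entropy. It is measured against $f$ itself, so it includes the approximation error. The usual plug-in bound and Pinsker's inequality give
$$
R(\hat C)-R(C^*)=E\big[|2f-1|\,\mathbb 1\{\hat C\ne C^*\}\big]\le2\|\sigma(\hat\eta)-f\|_P\le\sqrt{2\mathcal E(\hat\eta)}. \tag{2}
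$$

## 3. The Convergence Rate of Neural Network Classification Risk

For $\delta\in(0,1)$ define
$$
\tilde\lambda=A\sqrt{K\log(np/\delta)/n},
$$
where $A$ is an absolute constant fixed in the appendix. We start with a bound that places no condition on $P$. It is of the same type as the norm-based bounds in [2,12,19], and it is the first step toward the main theorem.

**Theorem 1.** *Let $\psi$ be admissible and $\lambda\ge L\tilde\lambda$. For every $P$ and every width $m$, with probability at least $1-\delta$,*
$$
\mathcal E(\hat\eta)+\frac\lambda2\Omega(\hat\theta)\le\inf_{\phi\in\Theta}\Big\{\mathcal E(\eta_\phi)+\frac{3\lambda}2\Omega(\theta)\Big\}+2\lambda\sqrt K .
$$

**Corollary 1.** *Let $(Z,Y)$ have any fixed law, where $Z$ has finitely or countably many coordinates in $[-1,1]$. Suppose that for each $n$, $Y$ and $X$ are conditionally independent given $Z$. Suppose also that each $Z_j$ is a coordinate of $X$ for all large $n$, at a position that may depend on $n$. Let $\psi$ be admissible and not linear, and take $\delta=n^{-2}$. If $m,K\to\infty$, $\lambda\ge L\tilde\lambda$ and $\lambda\sqrt K\to0$, then $R(\hat C)-R(C^*)\to0$ almost surely.*

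Such tuning parameters exist whenever $\log p=o(n)$. Consistency therefore needs none of the four assumptions of [22], and no upper limit on the width.

For the fast rate we take $\psi=\tanh$, as in [10]. Fix a reference parameter $\phi^0\in\Theta$ whose nodes $k>m_0$ are zero, where $1\le m_0\le m$. It need not minimize the population loss. Write
$$
\eta^0=\eta_{\phi^0},\qquad \tau_j=\|\theta^0_{(j)}\|_1,\qquad S=\{j:\tau_j>0\},\qquad s=|S|.
$$
The assumptions involve constants $q\in(0,1)$, $B\ge1$ and $\kappa\in(0,1]$. The first allows many predictors to be relevant, provided that their weights decay.

**Assumption 1.** *(Weak sparsity) $\sum_j\tau_j^q\le B$.*

The second says that the reference network has no removable node. It places no restriction on the fitted network.

**Assumption 2.** *(Distinct nodes) For all $k\le m_0$, we have $|\beta^0_k|\ge\kappa$ and $\|\theta^0_k\|_1\ge\kappa$. For distinct $k,l\le m_0$ and both signs, $\|(\theta^0_k,t^0_k)\pm(\theta^0_l,t^0_l)\|_1\ge\kappa$.*

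The third requires each relevant predictor to have some randomness of its own.

**Assumption 3.** *(Nondegenerate relevant predictors)*

*(a) For each $j\in S$, the conditional law of $X_j$ given the other predictors is almost surely at least as large, setwise, as some measure of mass $\kappa$ with Lebesgue density at most $1$.*

*(b) For all $w\in\mathbb R^p$, $\mathrm{Var}(w^TX)\ge\kappa\sum_{j\in S}w_j^2$.*

Part (a) holds if the conditional density is at most $1/\kappa$, and it also allows atoms. Part (b) is an eigenvalue condition of the kind used for the linear lasso [4]. Neither part involves the activation or the loss. The predictors outside $S$ may be discrete or perfectly collinear with each other.

The following is the main result.

**Theorem 2.** *Let $\psi=\tanh$, $\alpha\in[0,1)$ and $\lambda\ge2\tilde\lambda/(1-\alpha)$. Under Assumptions 1–3, for every $f$ and every width $m\ge m_0$, with probability at least $1-\delta$,*
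$$
\mathcal E(\hat\eta)+\frac{(1-\alpha)\lambda}{32\sqrt K}\|\hat\eta-\eta^0\|_\infty\le2\mathcal E(\eta^0)+C\min\{s\lambda^2,\lambda^{2-q}\}. \tag{3}
$$
*The constant $C$ depends only on $(m_0,K,\alpha,q,B,\kappa)$. In particular, it does not depend on $n$, $p$, $s$ or $m$.*

The choice of $\lambda$ uses no knowledge of $m_0,s,q,B$ or $\kappa$. To state the consequence for classification, recall the margin condition with exponent $\gamma\ge0$:
$$
P(0<|f(X)-1/2|\le u)\le C_\gamma u^\gamma\quad\text{for all }u>0. \tag{4}
$$

**Corollary 2.** *In Theorem 2, let $f=\sigma(\eta^0)$, $p\ge n$, $\delta=1/p$ and $\lambda=2\tilde\lambda/(1-\alpha)$. With probability at least $1-1/p$,*
$$
R(\hat C)-R(C^*)\le C\min\Big\{\sqrt{\frac{s\log p}n},\ \Big(\frac{\log p}n\Big)^{\frac12-\frac q4}\Big\}. \tag{5}
$$
*Under (4), the left side is also at most $2C_\gamma\big(Cs\sqrt{\log p/n}\big)^{1+\gamma}$ on the same event.*

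The next theorem shows that these conclusions are sharp.

**Theorem 3.** *There are absolute constants $c,p_0>0$ such that the following holds for $p\ge\max(n,p_0)$, $\psi=\tanh$ and $0<h\le\min\{1,\sqrt{\log p/n}\}$.*

*(a) Let $s\ge2$, $q\in(0,1)$ and $\gamma\in[0,1]$. For every classifier $\tilde C$ built from the sample, there is a law under which, with probability at least $1/2$,*
$$
R(\tilde C)-R(C^*)\ge c\,\min\{\sqrt s\,h,\ h^{1-q/2}\}^{1+\gamma}.
$$
*This law has $f=\sigma(\eta^0)$ with at most $s$ relevant predictors. It satisfies Assumptions 1–3 with $m_0=K=1$, $B=2$, $\kappa=1/6$, and it satisfies (4) with an absolute constant.*

*(b) Fix any $\lambda>0,m,K,\alpha$, and break ties in (1) by a measurable rule that depends only on the set of minimizers. There is a law with $f(x)=\sigma(\tanh x_1)$ under which $R(\hat C)-R(C^*)\ge c\sqrt h$ with probability at least $1/2$.*

By part (a), the rate (5) is minimax optimal, and so is the margin rate when $s$ is bounded and $\gamma\le1$. Part (b) shows that Assumption 3 cannot be dropped. Without it, the rate $(\log p/n)^{1/4}$ given by Theorem 1 and (2) is exact, even for one node and one relevant predictor. Related obstructions for the linear lasso appear in [5,23].

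Part (a) also shows that $\log p=o(n)$ is necessary in Corollary 1. Take $s=2$, $\gamma=0$ and a fixed $h$. The laws in its proof then differ only in the position of one predictor, and every classifier has constant excess risk under one of them whenever $\log p\ge h^2n$. The growth conditions printed in [22] formally admit this range, which is why we compare rates with the bound of [10] on which that paper relies.

## 4. Examples

### 4.1. A Fixed Network Fitted with Spare Nodes

Let the true logit be any fixed nonconstant tanh network, and let irrelevant predictors be added as $n$ grows. After removing constant or zero nodes and merging nodes that agree up to sign, the network satisfies Assumptions 1 and 2. It belongs to $\Theta$ for large $K$. Assumption 3(a) gives $\mathrm{Var}(w^TX)\ge\kappa^3w_j^2/12$ for each $j\in S$, so part (b) follows with a smaller constant. Corollary 2 then gives the rate $\sqrt{\log p/n}$ for all $m\ge m_0$.

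For $m>m_0$, a spare node with output weight zero can carry arbitrary input weights. The population minimizers are then neither isolated nor all sparse, so the assumptions of [10,22] fail.

### 4.2. Spatial Predictors with a Nugget Effect

Let $X=W+\varepsilon$ take values in the cube, where $W$ is a random field with arbitrary dependence. Suppose that the $\varepsilon_j$ are independent of each other and of $W$, with densities bounded by $D\ge1$. Conditioning on $W$ shows that Assumption 3 holds for every $S$, with $\kappa=1/(12D^2)$. If the ordered weights $\tau_j$ decay like $j^{-a}$ with $a>1$, Assumption 1 holds for every $q\in(1/a,1)$. Thus (5) improves on the slow rate even when $s=p$.

## 5. Discussion

The penalty supplies the identifiability that earlier analyses assumed for the loss. A network that predicts well must contain an approximate copy of each reference node. Any further input weight raises the penalty, and this increase dominates the additional stochastic error. The width never enters this comparison.

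Three limits remain. First, the constant in Theorem 2 comes from compactness, so we obtain no explicit dependence on the reference width $m_0$. Growing reference networks are covered only by Theorem 1. Second, the fast rate uses the poles of tanh and the lasso part of the penalty, and it is not proved for ReLU or for $\alpha=1$. Third, as in [10,22], we do not show that an efficient algorithm solves (1). The proof of Theorem 2 does apply to any point of $\Theta$ whose objective value is at most that of $\phi^0$.

## Appendix A. Proofs of the Theorems

We first control the stochastic error by a norm $N$ on functions (Lemmas A1 and A2). We then identify nodes uniformly in the width (Lemmas A3 and A4) and compare $N$ with the penalty (Lemma A5).

Let $\mathcal V$ be a linear space of continuous functions on $[-1,1]^p$ that contains the constants and has finite dimension $v$. For a class $\mathcal F$ of functions bounded by $1$, set
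$$
\mathcal F^\sharp=\{(h+g)_+-h_+:\ h\in\mathcal V,\ g\in\mathcal F\}.
$$
This class is again bounded by $1$. Let $\mathcal L$ be the class of affine functions $g=w_0+w^Tx$ with $\|g\|_\infty=|w_0|+\|w\|_1\le1$. Let $\mathcal B$ be the uniformly closed convex hull of $\pm\mathcal L^\sharp$, and define
$$
N(g)=\inf\{a>0:g\in a\mathcal B\}.
$$
The next lemma uses two familiar representations by ReLU mixtures; see [16] for part (b) and [12] for part (c).

**Lemma A1.** *(a) $\|g\|_\infty\le N(g)$, with equality for affine $g$.*

*(b) If $\psi$ is absolutely continuous with $|\psi'(-\infty)|+\mathrm{TV}(\psi')\le L$, $h\in\mathcal V$ and $g$ is affine, then $N(\psi(h+g)-\psi(h))\le L\|g\|_\infty$.*

*(c) If $|J|=d$ and $G$ is smooth on $\mathbb R^d$, then $N(G(x_J))\le C_d\|G\|_{C^{d+3}([-\pi,\pi]^d)}$, where $C_d$ depends only on $d$.*

**Proof.** Part (a) holds because $\mathcal B$ is bounded by $1$ and contains $\mathcal L$, as the choice $h=1$ shows. For (b), write
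$$
\psi(h+g)-\psi(h)=\psi'(-\infty)g+\int\big[(h-z+g)_+-(h-z)_+\big]\,d\psi'(z). \tag{A1}
$$
By positive homogeneity, the bracket belongs to $\|g\|_\infty\mathcal L^\sharp$.

For (c), multiply $G$ by a smooth cutoff that equals $1$ on $[-1,1]^d$ and is supported in $(-\pi,\pi)^d$. The Fourier series of the product is $\sum_{\omega\in\mathbb Z^d}G_\omega\cos(\omega^Tu+c_\omega)$, with $|G_\omega|\le C_d\|G\|_{C^{d+3}}(1+\|\omega\|_1)^{-d-3}$. Apply (b), with $h=0$, to the function that equals $\cos(\cdot+c_\omega)$ on $[-\|\omega\|_1,\|\omega\|_1]$ and continues along its tangent lines. This gives $N(\cos(\omega^Tx_J+c_\omega))\le2(1+\|\omega\|_1)^2$. Summing over $\omega$ proves (c). □

**Lemma A2.** *There is an absolute constant $A_0$ such that, with probability at least $1-\delta$, for all $h\in\mathcal V$ and all $\Delta$ with $N(\Delta)<\infty$,*
$$
|(P_n-P)(\ell_{h+\Delta}-\ell_h)|\le A_0\sqrt{\frac{v+\log(2p/\delta)}n}\;N(\Delta).
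$$

**Proof.** Let $\mathfrak R(\mathcal F)=E\sup_{g\in\mathcal F}|n^{-1}\sum_i\epsilon_ig(X_i,Y_i)|$, where the $\epsilon_i$ are independent random signs. All classes below are separable in the uniform norm, so the suprema are measurable.

Let $\bar h$ be $h$ clipped to $[-1,1]$, and let $\bar{\mathcal V}=\{\bar h:h\in\mathcal V\}$. We have $\bar h=-1+\int_{-1}^1\mathbb 1\{h-z>0\}dz$. The positivity sets of $\mathcal V$ have VC dimension at most $v$, so Dudley's bound [6] gives $\mathfrak R(\bar{\mathcal V})\le C\sqrt{v/n}$ with an absolute $C$.

For $|g|\le1$, the function $(h+g)_+-h_+$ does not change when $h$ is replaced by $\bar h$. Composition with a 1-Lipschitz map that fixes zero at most doubles $\mathfrak R$ ([13], Theorem 4.12). Hence
$$
\mathfrak R(\mathcal F^\sharp)\le2\mathfrak R(\mathcal F)+4\mathfrak R(\bar{\mathcal V}).
$$
Moreover, $\mathfrak R(\mathcal L)\le\sqrt{2\log(2p+2)/n}$ and $\mathfrak R(\mathcal B)=\mathfrak R(\mathcal L^\sharp)$. Since $y$ is the average of $1$ and the sign $2y-1$, we also have $\mathfrak R(y\mathcal B)\le\mathfrak R(\mathcal B)$. Symmetrization and the bounded differences inequality now give, with probability at least $1-\delta$,
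$$
\sup_{g\in\mathcal B^\sharp\cup\,y\mathcal B}|(P_n-P)g|\le C\sqrt{\frac{v+\log(2p/\delta)}n}.
$$
Finally, (A1) applied to $\log(1+e^u)$ gives
$$
\ell_{h+\Delta}-\ell_h=\int\big[(h-z+\Delta)_+-(h-z)_+\big]\sigma'(z)\,dz-y\Delta .
$$
The bracket belongs to $N(\Delta)\mathcal B^\sharp$, and $\sigma'$ is a probability density. □

We fix $A=16\sqrt2A_0$. When $v\le\log n$, the event of Lemma A2 implies
$$
|(P_n-P)(\ell_{h+\Delta}-\ell_h)|\le\frac{\tilde\lambda}{16\sqrt K}N(\Delta). \tag{A2}
$$

The next lemma reads off nodes from complex poles, an idea used by Fefferman [9]. Its second part is a version, modulo polynomials, of the independence property of Fukumizu [11]. For $(a,c)\in\mathbb R^d\times\mathbb R$ put
$$
g_{a,c}(u)=\tanh(a^Tu+c)-\tanh c-\tanh'(c)\,a^Tu .
$$
Since $\tanh''$ is bounded on the strip $|\mathrm{Im}\,\zeta|\le1$,
$$
|g_{a,c}(u)|\le C|a^Tu|^2\qquad\text{for }u\in\mathbb C^d\text{ with }|\mathrm{Im}\,a^Tu|\le1. \tag{A3}
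$$

**Lemma A3.** *Let $(a_k,c_k)$ be finitely or countably many pairs with $a_k\ne0$, no two of which agree up to sign. Let the $\gamma_k$ be real.*

*(a) Suppose that $\sum_k|\gamma_k|\|a_k\|_1^2<\infty$, and that $a_k\to0$ if the family is infinite. If $\sum_k\gamma_kg_{a_k,c_k}$ is a polynomial, then every $\gamma_k$ is zero.*

*(b) Suppose that the family is finite and the $\chi_k$ are real affine functions. If $\sum_k[\gamma_k\tanh(a_k^Tu+c_k)+\chi_k(u)\tanh'(a_k^Tu+c_k)]$ is a polynomial, then every $\gamma_k$ and every $\chi_k$ is zero.*

**Proof.** By avoiding countably many hyperplanes, choose $w\in\mathbb R^d$ with the following properties: the numbers $a_k'=a_k^Tw$ are nonzero, no two pairs $(a_k',c_k)$ agree up to sign, and no nonzero $\chi_k$ vanishes identically on $\mathbb Rw$. Put $u=\zeta w$. Each sum is meromorphic in $\zeta\in\mathbb C$; in case (a) this follows from (A3). It agrees with a polynomial on $\mathbb R$, so it has no pole.

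Suppose that some term has a nonzero coefficient. Among such terms choose $k$ with $|a_k'|$ largest, and set $\zeta_0=(i\pi/2-c_k)/a_k'$. Another such term $l$ can be singular at $\zeta_0$ only if $a_l'\zeta_0+c_l$ is an odd multiple of $i\pi/2$. The imaginary part forces $a_l'=\pm a_k'$, and the real part then forces $c_l=\pm c_k$ with the same sign. This has been excluded.

Term $k$ does have a pole at $\zeta_0$. If it contains a nonzero $\chi_k$, the pole is double, because a nonzero real affine function of $\zeta$ has no nonreal root. Otherwise the pole is simple. This is a contradiction. □

Fix $d$, $M'\ge1$ and an integer $r\ge1$. Let $\mathcal A$ consist of the networks $F(u)=b+\sum_k\beta_k\tanh(a_k^Tu+c_k)$ on $\mathbb R^d$, of any finite width, for which
$$
|F(0)|,\quad\max_k|\beta_k|,\quad\max_k|c_k|,\quad\sum_k\|a_k\|_1
$$
are all at most $M'$. Let $\mathcal A^0$ consist of those with exactly $m_0$ nodes that satisfy Assumption 2 with $\kappa/2$ in place of $\kappa$. Their parameters form a compact set. Let $\mathcal M_d$ be the weakly compact set of measures on $[-1,1]^d$ with mass $\kappa^d$ and density at most $1$. A real analytic function that vanishes $\Lambda$-almost everywhere for some $\Lambda\in\mathcal M_d$ vanishes on a set of positive volume, and hence identically.

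**Lemma A4.** *The constants $c$ and $e_0$ below are uniform over $F\in\mathcal A$, $F^0\in\mathcal A^0$ and $\Lambda\in\mathcal M_d$. Write $\xi^0_k(u)=a_k^{0T}u+c_k^0$.*

*(a) There is $c>0$ such that, for all real $\gamma_k$, affine $\chi_k$ and polynomials $Q$ of degree less than $r$,*
$$
\Big\|Q+\sum_{k\le m_0}\big[\gamma_k\tanh\xi^0_k+\beta_k^0\chi_k\tanh'\xi^0_k\big]\Big\|_{L_2(\Lambda)}\ge c\sum_{k\le m_0}\big(|\gamma_k|+\|\chi_k\|_\infty\big).
$$

*(b) For every $\epsilon\in(0,\kappa/4)$ there is $e_0>0$ with the following property. If $\|F-F^0\|_{L_2(\Lambda)}\le e_0$, then after permuting the nodes of $F$ and changing their signs,*
$$
\|a_k-a_k^0\|_1+|c_k-c_k^0|\le\epsilon\qquad(k\le m_0).
$$
*In addition, $N((F-F^0)(x_J))\le\epsilon$ for every $\mathcal V$ and every $J$ of size $d$.*

**Proof.** (a) Consider the functions $\tanh\xi_k^0$, $\tanh'\xi_k^0$, $u_j\tanh'\xi_k^0$, together with the monomials of degree less than $r$. By Lemma A3(b), their Gram matrix in $L_2(\Lambda)$ is positive definite. It is continuous in $(F^0,\Lambda)$, so compactness bounds its least eigenvalue away from zero. Since $|\beta_k^0|\ge\kappa/2$, the claim follows.

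(b) Take any sequence $(F_i,F_i^0,\Lambda_i)$ with $\|F_i-F_i^0\|_{L_2(\Lambda_i)}\to0$. It suffices to show that both conclusions eventually hold along a subsequence.

Order the nodes of $F_i$ by decreasing $\|a_{ik}\|_1$ and append zero nodes. Then $\|a_{ik}\|_1\le M'/k$ and
$$
F_i(u)=F_i(0)+\nabla F_i(0)^Tu+\sum_k\beta_{ik}\,g_{a_{ik},c_{ik}}(u).
$$
The affine parts have bounded coefficients. By a diagonal argument, we may assume that they converge, that $F_i^0\to\bar F^0\in\mathcal A^0$, that $\Lambda_i\to\bar\Lambda$, and that $(\beta_{ik},a_{ik},c_{ik})\to(\bar\beta_k,\bar a_k,\bar c_k)$ for every $k$.

On the tube $\{u\in\mathbb C^d:\max_j|\mathrm{Im}\,u_j|<1/M'\}$, (A3) bounds the $k$th term by $CM'^3\max_j|u_j|^2/k^2$, uniformly in $i$. Therefore $F_i$ converges locally uniformly on the tube to
$$
\bar F=\text{an affine function}+\sum_k\bar\beta_k\,g_{\bar a_k,\bar c_k}.
$$
It follows that $\int(\bar F-\bar F^0)^2d\bar\Lambda=0$, so $\bar F=\bar F^0$. By Cauchy's estimates, all derivatives of $F_i-F_i^0$ tend to zero on $[-\pi,\pi]^d$. Lemma A1(c) gives the second conclusion.

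In the identity $\bar F-\bar F^0=0$, discard the terms with $\bar a_k=0$ and merge the pairs that agree up to sign, using $g_{-a,-c}=-g_{a,c}$. By Lemma A3(a), every merged coefficient is zero. The nodes of $\bar F^0$ are distinct up to sign and have nonzero coefficients. Each of them must therefore equal $\pm(\bar a_l,\bar c_l)$ for some $l$, and different nodes require different $l$. This gives the first conclusion. □

From now on, unless stated otherwise, constants may depend on $(m_0,K,\alpha,q,B,\kappa)$. Let $J_d\subseteq S$ index the $\min(d,s)$ largest values of $\tau_j$, and let $T_d=\sum_{j\notin J_d}\tau_j$. Outside $J_d$ we have $\tau_j\le(B/d)^{1/q}$. Assumption 1 thus gives
$$
T_d\le B^{1/q}d^{1-1/q},\qquad\Omega(\theta^0)\le\|\theta^0\|_1\le B^{1/q}. \tag{A4}
$$
Define
$$
\Gamma(e)=\min_{d\ge1}\big\{\sqrt{|J_d|}\,e+T_d\big\},\qquad\mu=\frac{1-\alpha}{16\sqrt K}.
$$
The function $\Gamma$ is increasing and concave with $\Gamma(0)=0$, so it is subadditive. Also $\Gamma(e)\ge e$. For $0<e\le1$, the choice $d=\lceil e^{-2q/(2-q)}\rceil$ gives $\Gamma(e)\le Ce^{2(1-q)/(2-q)}$. We fix $r=\lceil(2-q)/(1-q)\rceil$, so that
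$$
\Gamma(D^r)\le CD^2\qquad(0\le D\le1). \tag{A5}
$$

The next lemma is the compatibility inequality for networks of arbitrary width.

**Lemma A5.** *Let $\psi=\tanh$ and $\alpha<1$, and let Assumptions 1–3 hold. For every $M$ there are a constant $C$, which may also depend on $M$, and a space $\mathcal V\ni1,\eta^0$ of dimension at most $C$, with the following property. For all $\phi\in\Theta$ with $\|\theta\|_1\le M$,*
$$
\mu N(\eta_\phi-\eta^0)\le\Omega(\theta)-\Omega(\theta^0)+C\,\Gamma(\|\eta_\phi-\eta^0\|_P). \tag{A6}
$$

**Proof.** Write $\Delta=\eta_\phi-\eta^0$ and $e=\|\Delta\|_P$. Permuting the nodes of $\phi$ or changing their signs does not affect (A6). For any such labelling, put
$$
D=\|\theta-\theta^0\|_1,\qquad D_j=\sum_{k\le m_0}|\theta_{jk}-\theta_{jk}^0|.
$$
The first $m_0$ entries of $\theta_{(j)}$ have $\ell_1$ norm at least $|\tau_j-D_j|=\tau_j+D_j-2\min(D_j,\tau_j)$. Also, $\|\theta_{(j)}\|_2\ge\|\theta^0_{(j)}\|_2-\min(D_j,\tau_j)$. Summing over $j$ gives
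$$
\Omega(\theta)-\Omega(\theta^0)\ge(1-\alpha)D-2\sum_j\min(D_j,\tau_j). \tag{A7}
$$

*Step 1: Sections.* Choose a constant $d_0$ such that the bound on $T_{d_0}$ in (A4) is at most $\kappa/4$. For $J=J_d$ with $d\ge d_0$, write $x=(u,z)$, where $u=x_J$. For fixed $z$, the function $\eta_\phi(\cdot,z)$ is a network with $a_k=\theta_{k,J}$ and $c_k=t_k+\theta_{k,J^c}^Tz$. It belongs to $\mathcal A$ for a constant $M'$. Passing to a section reduces each norm in Assumption 2 by at most $2T_d\le\kappa/2$, so $\eta^0(\cdot,z)\in\mathcal A^0$.

By averaging, Assumption 3(a) remains true when we condition on fewer predictors. Applying it successively to the coordinates in $J$ shows that, for almost every $z$, the law of $X_J$ given $X_{J^c}=z$ is at least some $\Lambda_z\in\mathcal M_{|J|}$. With $e(z)^2=E[\Delta^2\mid X_{J^c}=z]$, we obtain
$$
\|\Delta(\cdot,z)\|_{L_2(\Lambda_z)}\le e(z),\qquad E\,e(X_{J^c})^2=e^2. \tag{A8}
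$$

*Step 2: The inequality near $\phi^0$.* We show that there is a constant $\epsilon_0\in(0,1)$ such that (A6) holds whenever
$$
D\le\epsilon_0\quad\text{and}\quad\max_{k\le m_0}|t_k-t_k^0|\le\epsilon_0. \tag{A9}
$$
Here $\mathcal V$ may be any space that contains $1,\xi_1^0,\dots,\xi^0_{m_0}$, and the constants do not depend on it.

Take $J=J_{d_0}$. For $k\le m_0$ let $\chi_k=\xi_k-\xi_k^0$, so that $\|\chi_k\|_\infty\le2\epsilon_0$. Set
$$
\rho(z)=\sum_{k\le m_0}\big(|\beta_k-\beta_k^0|+\|\chi_k(\cdot,z)\|_\infty\big).
$$
Expand the first $m_0$ nodes to first order around $\xi_k^0$. Expand the other nodes in $u$ around $u=0$, to order $r-1$. This gives
$$
\Delta(u,z)=Q_z(u)+\sum_{k\le m_0}\big[(\beta_k-\beta_k^0)\tanh\xi_k^0+\beta_k^0\chi_k\tanh'\xi_k^0\big]+\mathrm{Rem},
$$
where $Q_z$ is a polynomial of degree less than $r$ and
$$
|\mathrm{Rem}|\le\sum_{k\le m_0}\big(|\beta_k-\beta_k^0||\chi_k|+\sqrt K\chi_k^2\big)+C\sum_{k>m_0}\|\theta_k\|_1^r\le C\epsilon_0\rho(z)+CD^r.
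$$
Lemma A4(a) and (A8) yield $c\rho(z)\le e(z)+C\epsilon_0\rho(z)+CD^r$. For all sufficiently small $\epsilon_0$ we can absorb the middle term, with a resulting constant that does not depend on $\epsilon_0$. Put $e'=e+D^r$. Taking $L_2$ norms in $z$ gives
$$
\sum_{k\le m_0}\big(|\beta_k-\beta_k^0|+\|\chi_k\|_P\big)\le Ce'. \tag{A10}
$$
Each $\chi_k$ is affine, so Assumption 3(b) turns (A10) into $\sum_{j\in S}D_j^2\le Ce'^2$. For every $d$, apply the Cauchy–Schwarz inequality on $J_d$ and use the bound $\tau_j$ outside $J_d$. Minimizing over $d$ gives
$$
\sum_j\min(D_j,\tau_j)\le C\,\Gamma(e'). \tag{A11}
$$

We next bound $N(\Delta)$. The function $\Delta$ differs by a constant from
$$
\tilde\Delta=\sum_{k\le m_0}\big[\beta_k(\tanh\xi_k-\tanh\xi_k^0)+(\beta_k-\beta_k^0)\tanh\xi_k^0\big]+\sum_{k>m_0}\beta_k(\tanh\xi_k-\tanh t_k).
$$
We have $\|\chi_k\|_\infty\le|E\chi_k(X)|+2\|\theta_k-\theta_k^0\|_1$. Lemma A1(b) with $L=2$ and (A10) therefore give $N(\tilde\Delta)\le4\sqrt KD+Ce'$. The constant $\Delta-\tilde\Delta$ has absolute value at most $e+N(\tilde\Delta)$. Hence $N(\Delta)\le8\sqrt KD+Ce'$.

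By (A5), $e'\le\Gamma(e')\le\Gamma(e)+CD^2$. Combining these bounds with (A7) and (A11), we find
$$
\Omega(\theta)-\Omega(\theta^0)-\mu N(\Delta)\ge\frac{1-\alpha}2D-CD^2-C\,\Gamma(e).
$$
This proves (A6) under (A9) once $\epsilon_0$ is small enough.

*Step 3: Reduction to Step 2.* Let
$$
C_1=\frac{4(2m_0+3)}{3(1-\alpha)},\qquad\epsilon=\min\Big\{\frac\kappa8,\frac{\epsilon_0}{C_1+1}\Big\}.
$$
By (A4), choose a constant $d_1\ge d_0$ with $T_{d_1}\le\epsilon$. Now take $J=J_{d_1}$ and
$$
\mathcal V=\mathrm{span}\{1,\ \eta^0,\ \xi_1^0,\dots,\xi_{m_0}^0,\ x_j\ (j\in J)\}.
$$
Let $e_0$ be the smallest of the constants in Lemma A4(b) over the dimensions $d\le d_1$.

Suppose first that $e>e_0$. By Lemma A1 and (A4), both $N(\Delta)$ and $\Omega(\theta^0)$ are bounded by a constant; see (A12) below. Since $\Gamma(e)\ge e_0$, (A6) holds for large $C$.

Suppose now that $e\le e_0$. By (A8), there is $z$ with $\|\Delta(\cdot,z)\|_{L_2(\Lambda_z)}\le e_0$. Label the nodes as in Lemma A4(b). Then
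$$
\sum_j\min(D_j,\tau_j)\le\sum_{j\in J}D_j+T_{d_1}\le(m_0+1)\epsilon,\qquad\max_{k\le m_0}|t_k-t_k^0|\le\epsilon+D.
$$
The function $\xi_k(x_J,z)$ belongs to $\mathcal V$. It differs from $\xi_k(x)$ by an affine function of supremum norm at most $2\|\theta_{k,J^c}\|_1$. Lemma A1(b) gives $N(\eta_\phi-\eta_\phi(x_J,z))\le4\sqrt K\|\theta_{J^c}\|_1$, and the same holds for $\phi^0$. Lemma A4(b) gives $N(\Delta(x_J,z))\le\epsilon$. Hence $N(\Delta)\le4\sqrt K(D+2\epsilon)+\epsilon$, and (A7) implies
$$
\Omega(\theta)-\Omega(\theta^0)-\mu N(\Delta)\ge\tfrac34(1-\alpha)D-(2m_0+3)\epsilon .
$$
If $D\ge C_1\epsilon$, the right side is nonnegative and (A6) follows. Otherwise (A9) holds and Step 2 applies. □

**Proof of Theorem 1.** Take $\mathcal V$ to be the constants and work on the event (A2). The Cauchy–Schwarz and Minkowski inequalities give
$$
\sum_k|\beta_k|\|\theta_k\|_1\le\sqrt K\Big(\sum_k\|\theta_k\|_1^2\Big)^{1/2}\le\sqrt K\sum_j\|\theta_{(j)}\|_2\le\sqrt K\,\Omega(\theta).
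$$
Also $|\eta_\phi(0)|\le|b|+L\|\beta\|_2\|t\|_2\le2LK$. By Lemma A1, for any $\mathcal V$,
$$
\|\eta_\phi\|_\infty\le N(\eta_\phi)\le2LK+L\sqrt K\,\Omega(\theta). \tag{A12}
$$
Since $\ell_0=\log2$ is constant, (A2) with $h=0$ gives $|(P_n-P)\ell_{\eta_\phi}|\le\lambda\sqrt K+\lambda\Omega(\theta)/2$ for all $\phi\in\Theta$. Apply this bound to both sides of $P_n\ell_{\hat\eta}+\lambda\Omega(\hat\theta)\le P_n\ell_{\eta_\phi}+\lambda\Omega(\theta)$ and rearrange. □

**Proof of Corollary 1.** Fix $\epsilon>0$. A truncation of the logit of $P(Y=1\mid Z)$ has expected loss at most $H(Y\mid Z)+\epsilon$. Continuous functions of finitely many coordinates are dense in $L_1$ of the law of $Z$. Networks with a continuous nonpolynomial activation approximate such functions uniformly [14], and $\psi$ is nonpolynomial because it is Lipschitz and not linear. The loss is 1-Lipschitz, so some fixed network $g$ in finitely many coordinates of $Z$ has expected loss at most $H(Y\mid Z)+2\epsilon$.

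For large $n$, this network is feasible in (1), and its penalty is bounded. Conditional independence gives $H(Y\mid X)\ge H(Y\mid Z)$, so $\mathcal E(g)\le2\epsilon$. Theorem 1 and the Borel–Cantelli lemma give $\limsup\mathcal E(\hat\eta)\le2\epsilon$ almost surely. Let $\epsilon\to0$ and use (2). □

**Proof of Theorem 2.** Write $\mathcal E_0=\mathcal E(\eta^0)$, $\Delta=\hat\eta-\eta^0$ and $e=\|\Delta\|_P$. The proof of Theorem 1 works on the event (A2) for any $\mathcal V$. Together with (A4) and (A12), it gives a constant $C_2$ such that, on this event,
$$
\mathcal E(\hat\eta)+\frac{\mu\lambda}2\|\Delta\|_\infty+\frac\lambda4\Omega(\hat\theta)\le\mathcal E_0+C_2\lambda. \tag{A13}
$$
Let $\mathcal V$ be the nonrandom space of Lemma A5 for $M=8C_2/(1-\alpha)$.

If $\lambda>1$ or $\log n<\dim\mathcal V$, then $\lambda$ is bounded below by a constant, so $\lambda\le C\min\{s\lambda^2,\lambda^{2-q}\}$. In this case (3) follows from (A13) on the event of Theorem 1.

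Otherwise, work on the event (A2) for $\mathcal V$. If $\mathcal E_0\ge C_2\lambda$, then (A13) again implies (3). If $\mathcal E_0<C_2\lambda$, then (A13) gives $\|\hat\theta\|_1\le M$. The factor in (A2) is at most $\mu\lambda/2$. Comparing the objective at $\hat\phi$ and $\phi^0$, and then applying Lemma A5, we get
$$
\begin{aligned}
\mathcal E(\hat\eta)&\le\mathcal E_0+\frac{\mu\lambda}2N(\Delta)+\lambda\{\Omega(\theta^0)-\Omega(\hat\theta)\}\\
&\le\mathcal E_0-\frac{\mu\lambda}2N(\Delta)+C\lambda\,\Gamma(e).
\end{aligned}
$$
Both logits are bounded by a constant, by (A12). Pinsker's inequality therefore gives
$$
e^2\le C\|\sigma(\hat\eta)-\sigma(\eta^0)\|_P^2\le C\{\mathcal E(\hat\eta)+\mathcal E_0\}.
$$
For every $d$, Young's inequality then yields
$$
C\lambda\,\Gamma(e)\le\tfrac13\{\mathcal E(\hat\eta)+\mathcal E_0\}+C'(|J_d|\lambda^2+\lambda T_d).
$$
Rearranging, we obtain
$$
\mathcal E(\hat\eta)+\frac{\mu\lambda}2N(\Delta)\le2\mathcal E_0+C(|J_d|\lambda^2+\lambda T_d).
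$$
For $d=s$ the last term is $Cs\lambda^2$. For $d=\lceil\lambda^{-q}\rceil$ it is at most $C\lambda^{2-q}$, by (A4). Since $\|\Delta\|_\infty\le N(\Delta)$, this proves (3). □

**Proof of Corollary 2.** Here $\mathcal E_0=0$ and $\lambda\le C\sqrt{\log p/n}$, so (5) follows from (2) and (3). Inequality (3) also gives $\|\sigma(\hat\eta)-f\|_\infty\le u$ with $u=Cs\lambda$. The classifiers $\hat C$ and $C^*$ can then differ only where $|f-1/2|\le u$. The identity in (2) and condition (4) bound the excess risk by $2C_\gamma u^{1+\gamma}$. □

**Proof of Theorem 3.** We use a sparse packing and Fano's inequality, as is standard for linear models [17,20]. All constants in this proof are absolute. Let $X_2,\dots,X_p$ be independent and uniform on $[-1,1]$. Let $1\le k\le1/h$ be an integer, and put $\epsilon=h\sqrt k\le1$.

Both asserted lower bounds increase with $h$, so it suffices to prove them for $h=\min\{1,\sqrt{\log p/n}\}$. For this value, $k\le\sqrt p$. The construction below uses only $k\le\sqrt p$ and $nh^2\le\log p$. Thus for $k=1$ it also applies directly to every smaller $h$, as used in Section 3.

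*Packing.* Choose $k$ disjoint blocks of size $l=\lfloor(p-1)/k\rfloor$ in $\{2,\dots,p\}$. Consider the vectors $w$ that have one entry $h$ in each block and are zero elsewhere. At most $2^kl^{k/2}$ of them differ from a given one in fewer than $k/2$ blocks. Greedy selection gives a set $\mathcal W$ whose members pairwise differ in at least $k/2$ blocks, with $|\mathcal W|\ge(l/4)^{k/2}\ge p^{k/5}$ for $p\ge p_0$.

For distinct $w,w'\in\mathcal W$, write $w^TX=h(V_0+V_1)$ and $w'^TX=h(V_0+V_2)$. The $V_i$ are independent sums of uniform variables. The sum $V_0$ has at most $k/2$ terms, and $V_1,V_2$ have at least $k/2$ terms each. A nonempty sum of this kind has a symmetric log-concave density, which is bounded by the reciprocal of its standard deviation. Hence
$$
P(V_1\ge\sqrt k/10)=P(V_2\le-\sqrt k/10)\ge\tfrac14 .
$$
Unimodality and Chebyshev's inequality give $P(|V_0|\le\sqrt k/20)\ge\frac1{20}P(|V_0|\le\sqrt k)\ge\frac1{24}$. Therefore
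$$
P\big(w^TX\ge\epsilon/20,\ w'^TX\le-\epsilon/20\big)\ge\tfrac1{384}. \tag{A14}
$$

*Part (a).* Take $k=\min\{s-1,\lfloor h^{-q}\rfloor\}$. Independently of the other predictors, let $X_1$ be zero with probability $\epsilon^\gamma/2$ and uniform on $[-1,1]$ otherwise. Let $P_w$ be the law with logit $\tanh(x_1+w^Tx)$. Assumptions 1–3 hold with the stated constants, since $1+kh^q\le2$ and the predictors are independent with variances at least $1/6$.

We have $|x_1+w^Tx|\le2$, so $|f-1/2|\ge c|x_1+w^Tx|$. Moreover,
$$
P(|X_1+w^TX|\le u)\le\min(1,u)+\tfrac12\epsilon^\gamma\min(1,2\sqrt3\,u/\epsilon)\le3u^\gamma .
$$
This proves (4).

On the intersection of $\{X_1=0\}$ with the event in (A14), the Bayes rules of $P_w$ and $P_{w'}$ disagree, and $|2f-1|\ge c\epsilon$ under both laws. The excess risks of any classifier under these two laws therefore sum to at least $c\epsilon^{1+\gamma}$.

Since $\mathrm{kl}(\sigma(a),\sigma(a'))\le(a-a')^2/8$, the divergence of $P_w^{\otimes n}$ from $P_0^{\otimes n}$ is at most $nkh^2/24\le(k\log p)/24$. By Fano's inequality, every estimator of $w$ is wrong, for some $w\in\mathcal W$, with probability at least
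$$
1-\frac{(k\log p)/24+\log2}{(k\log p)/5}\ge\frac12 .
$$
Apply this to the estimator that selects the $w$ under which $\tilde C$ has the smallest excess risk. When this estimator is wrong, the true excess risk is at least $c\epsilon^{1+\gamma}/2$. Finally, $\epsilon^2\ge\frac12\min\{sh^2,h^{2-q}\}$.

*Part (b).* Take $k=\lfloor1/h\rfloor$, so that $\|w\|_1\le1$ and $\epsilon\ge\sqrt{h/2}$. Under the law indexed by $w$, let $X_1=w^TX/2$ and $f(x)=\sigma(\tanh x_1)$.

Given $\theta$, replace its first row by zero, and replace row $j\ge2$ by $\theta_{(j)}+w_j\theta_{(1)}/2$. The fitted values do not change. If $\theta_{(1)}\ne0$, the penalty strictly decreases, by the triangle inequality. Hence every minimizer of (1) has $\theta_{(1)}=0$, and the set of minimizers is determined by the sample with its first column removed.

Thus $\hat C$ is a classifier for the reduced problem with predictors $X_2,\dots,X_p$ and logit $\tanh(w^Tx/2)$. This problem has the same Bayes risk as the original one. By (A14), the excess risks under any two of its laws sum to at least $c\epsilon$. The divergence bound from part (a) still holds, so the same application of Fano's inequality gives excess risk at least $c\sqrt h$ with probability at least $1/2$. □
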